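\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\fg}{\mathfrak{g}}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\STAT}{\mathrm{STAT}}
\newcommand{\VSTAT}{\mathrm{VSTAT}}

\title{Random Projections Are Optimal Statistical Queries\\ for Rotation-Invariant Testing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the Statistical Query (SQ) complexity of distinguishing a randomly rotated distribution on $\R^n$ from a spherically symmetric one. Non-Gaussian Component Analysis (NGCA) is the special case in which all but a few directions are independent Gaussians. We characterize the general problem with no assumption on the distribution: it may be discrete, may have no Gaussian direction, and may carry arbitrary labels. If $\exp(n^{o(1)})$ adaptive queries of tolerance $n^{-a}$ solve the problem, then so do $O_a(1)$ non-adaptive queries of tolerance $n^{-a-o(1)}$. Each of these sees only the norm, the label and one random coordinate. The optimal exponent is given by an explicit formula, and an analogous result holds for the VSTAT sample complexity. We also prove a gap theorem: at inverse polynomial tolerance, every such problem takes either $O(1)$ or at least $\exp(n^{1-o(1)})$ queries. Thus approximate moment matching, taken conditionally on the norm and the label, is both necessary and sufficient for SQ-hardness. The proofs rest on a dimension-free martingale inequality on the orthogonal group.
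\end{abstract}

\section{Introduction}

Non-Gaussian Component Analysis (NGCA) asks whether a high-dimensional distribution is a standard Gaussian, or differs from one on a hidden low-dimensional subspace. Starting with \cite{DKS17}, it has been a standard source of Statistical Query (SQ) lower bounds in robust statistics, mixture models and supervised learning. An NGCA instance hides its structure by a random rotation. This paper determines what a random rotation hides from SQ tests in general.

\paragraph{SQ Model} An SQ algorithm \cite{Kearns98,FGRVX17} accesses its input distribution through adaptively chosen approximate expectations.

\begin{definition}[SQ Oracles]
Let $f$ be a measurable query whose mean under the input distribution is $p$. For $f$ with values in $[-1,1]$, the oracle $\STAT(\tau)$ returns any number within $\tau$ of $p$. For $f$ with values in $[0,1]$, the oracle $\VSTAT(N)$ returns any number within $\max\{1/N,\sqrt{p(1-p)/N}\}$ of $p$.
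\end{definition}

The parameter $N$ plays the role of the sample size. Let $\sigma$ be the uniform distribution on the unit sphere $\Sp\subset\R^n$, and let $Z$ be a standard Borel space.

\begin{definition}[Hidden-Rotation Testing]\label{def:problem}
Let $D$ be any distribution of a pair $(x,z)\in\Sp\times Z$, and let $\nu$ be any distribution on $Z$. Write $RD$ for the law of $(Rx,z)$. The input is one of the following:
\begin{itemize}
\item $H_0$: the distribution $D_0=\sigma\otimes\nu$;
\item $H_1$: the distribution $RD$, for a Haar-random $R\in O(n)$.
\end{itemize}
An algorithm \emph{solves} the problem if, for every valid oracle, it is correct with probability at least $2/3$ under each hypothesis.
\end{definition}

A labeled example $(X,y)$ with $X\in\R^n$ is encoded by $x=X/|X|$ and $z=(|X|,y)$, with $x$ uniform when $X=0$. The definition therefore covers every spherically symmetric null and every randomly rotated alternative. In NGCA, $X=(a,g)$, where $a\in\R^m$ is non-Gaussian and $g$ is an independent standard Gaussian in $\R^{n-m}$.

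Two kinds of lower bounds are known for problems of this form. The first rules out $\exp(n^{\Omega(1)})$ queries, and relies on the Gaussian factor $g$. Diakonikolas, Kane and Stewart \cite{DKS17} proved such a bound when $a$ matches many Gaussian moments and has bounded chi-squared divergence from the Gaussian. Diakonikolas, Kane, Ren and Sun \cite{DKRS23} removed the chi-squared condition, and \cite{DIKR25} extended their theorem to labeled data. These results require $m\ll n$. For general testing problems, \cite{BBHLS21} derives SQ bounds from low-degree bounds, but needs noise or similar control of the high-degree part of the likelihood ratio.

The second kind relies on symmetry. One bounds the variance of a query over $R$ by Schur orthogonality and applies Chebyshev's inequality. This appears in \cite{AB22} for gradient methods, and in \cite{JKMS25,LM26} for SQ algorithms on single- and multi-index models. The last two works identify the spherical harmonic moments of $x$ given $z$ as the relevant parameters, and we adopt that viewpoint. For $q$ queries of tolerance $\tau$, a variance argument bounds only the ratio $q/\tau^2$. It leaves open whether extra queries can compensate for a lack of samples, which is the question behind an information-computation tradeoff.

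After \cite{DKRS23}, one hypothesis besides moment matching remained in the first line of work: the hidden subspace itself. We ask whether it can also be dropped, and whether the resulting criterion accounts for \emph{all} SQ-hard instances. Both answers are yes.

\subsection{Our Results}

\subsubsection{Main Results}

Let $Q_k$ be the degree-$k$ Gegenbauer polynomial for $\Sp$, normalized by $Q_k(1)=1$. Throughout, $n\ge4$, $q\geq 3$, and $C$ is a universal constant that may change from line to line.

\begin{definition}[Harmonic Signal]
Let $(x,z),(x',z')$ be independent samples from $D$. For bounded $w:Z\to\R$ and $k\ge1$, set
\[
[w]_k=\big(\E[w(z)w(z')Q_k(\ip{x,x'})]\big)^{1/2},\qquad \rho_k=\sup_{|w|\le1}[w]_k .
\]
Set $\rho_0=\sup_{|w|\le1}|\E_Dw-\E_\nu w|$ and $\rho_{\le r}=\max_{0\le k\le r}\rho_k$.
\end{definition}

A \emph{projection query} has the form $w(z)\psi(\ip{u,x})$, where $w,\psi$ are fixed in advance and $u$ is uniformly random in $\Sp$. As we will see in \eqref{eq:proj}, $[w]_k$ is the typical size of the $w$-weighted $k$-th Gegenbauer moment of $\ip{u,x}$.

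\begin{theorem}[Optimal Tolerance]\label{thm:main}
Consider any instance of Definition~\ref{def:problem}. Let $2\le r\le n$ be even and let $\rho=\rho_{\le r}$.
\begin{enumerate}
\item[(a)] If $q$ queries to $\STAT(\tau)$ solve the problem, then
\[
\tau\le (Cr)^{3r}(\log q)^{(r+3)/2}\,\big(\rho+n^{-r/4}\big).
\]
\item[(b)] If $\rho>0$, then $9^{r+1}$ non-adaptive projection queries of tolerance $\rho/(C(r+\log(2/\rho)))^{r}$ solve the problem.
\end{enumerate}
\end{theorem}

Take $r>4a$. Then anything that $\exp(n^{o(1)})$ adaptive queries detect at tolerance $n^{-a}$ is detected by $O_a(1)$ projection queries at tolerance $n^{-a-o(1)}$. With a loss in the exponent, the same holds for nearly exponentially many queries.

\begin{theorem}[Gap Theorem]\label{thm:gap}
Fix $a\ge1$ and $\epsilon\in(0,1)$, let $r=\lceil4(a+2)/\epsilon\rceil$, and let $n$ be sufficiently large in terms of $a,\epsilon$. If $\exp(n^{1-\epsilon})$ queries to $\STAT(n^{-a})$ solve the problem, then $\rho_{\le2r}\ge n^{-r}$. Consequently, $O_r(1)$ projection queries of tolerance $n^{-r-1}$ solve it.
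\end{theorem}

The order $a/\epsilon$ of the exponent is optimal, and no such theorem holds for $\exp(O(n))$ queries (Appendix~\ref{app:opt}).

A tolerance bound determines the sample size only up to a square. To find the sample exponent, we use a variance-normalized signal and one further quantity, the mass of a cap. For $k\ge1$ and $\eta\in(0,1)$, define
\[
\Lambda_0=\sup_{0\le w\le1}\big(\sqrt{\E_Dw}-\sqrt{\E_\nu w}\big)^2,\qquad
\Lambda_k=\sup_{E\subseteq Z}\frac{[1_E]_k^2}{D(z\in E)},\qquad
\beta_\eta=\sup_{v\in\Sp}D(|\ip{v,x}|\ge\eta).
\]

\begin{theorem}[Optimal Sample Complexity]\label{thm:vstat}
Let $1\le r\le n$, $\Lambda=\max\{\Lambda_0,\dots,\Lambda_r,\beta_\eta\}$ and $\Lambda'=\max\{\Lambda,\eta^r\}$.
\begin{enumerate}
\item[(a)] If $q$ queries to $\VSTAT(N)$ solve the problem, then $1/N\le(Cr)^{4r}(\log q)^{r+3}\Lambda'\log^2(e/\Lambda')$.
\item[(b)] Let $\ell=\log(e/\Lambda)$ and suppose $\ell\le\eta^2n/C$. Then $\exp(C(r+\ell/\eta^2))$ non-adaptive projection queries to $\VSTAT\big((C(r+\ell))^{2r}/\Lambda\big)$ solve the problem.
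\end{enumerate}
\end{theorem}

Suppose that $\exp(n^{o(1)})$ arbitrary queries to $\VSTAT(n^a)$ suffice. For any fixed $\delta\in(0,1)$, take $\eta=n^{-\delta/3}$ and $r>3a/\delta$. The theorem then shows that $\exp(n^\delta)$ projection queries to $\VSTAT(n^{a+o(1)})$ suffice.

\paragraph{Scope} These theorems concern testing against a symmetric null. Recovering $R$ can be harder. The weight $w$ depends on $D$ and need not be efficiently computable, but when $Z$ is a single point we may take $w=1$. Finally, as in \cite{DKRS23}, some singular instances are SQ-hard and yet solvable by lattice methods \cite{DK22,ZSWB22}.

\subsubsection{Applications}

The following corollaries are proved in Appendix~\ref{app:apps}. We write $\cN_n$ for the standard Gaussian on $\R^n$.

\paragraph{Moment Matching without a Hidden Subspace} A \emph{spherical $d$-design} is a distribution on $\Sp$ that agrees with $\sigma$ on all polynomials of degree at most $d$.

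\begin{corollary}\label{cor:design}
Fix $d$ divisible by $4$, and let $n\ge d$. Suppose $q$ queries to $\STAT(\tau)$ distinguish a random rotation of a distribution $D$ on $\Sp$ from $\sigma$.
\begin{enumerate}
\item[(a)] If $D$ is any spherical $d$-design, then $\tau\le O_d\big((\log q)^{(d+3)/2}n^{-d/4}\big)$.
\item[(b)] If $D$ is the law of $X/|X|$, where $X$ is any random vector whose moments up to degree $d$ are those of $\cN_n$, then $\tau\le O_d\big((\log q)^{(d+6)/4}n^{-d/8}\big)$.
\end{enumerate}
\end{corollary}

In particular, a distribution on $n^{O(d)}$ points can hide from $\exp(n^{\Omega(1)})$ queries of tolerance $n^{-\Omega(d)}$. The normalization in (b) is necessary, since $|X|$ may take only finitely many values.

\paragraph{NGCA with a Large Hidden Subspace} The explicit tolerance in \cite{DKRS23} is at least $(m^3/4n)^{d/4}$, so it is vacuous once $m^3>4n$. Theorem~\ref{thm:main} gives $n^{-\Omega(\epsilon d)}$ for all $m\le n^{1-\epsilon}$, with or without labels.

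\begin{corollary}\label{cor:ngca}
Fix $d$ divisible by $4$, let $n$ be large, and let $1\le m\le n/2$. Suppose that, conditionally on a label $y$, the vector $a\in\R^m$ has the moments of $\cN_m$ up to degree $d$. Let $X=(a,g)$ with $g\sim\cN_{n-m}$ independent of $(a,y)$. Distinguishing $(RX,y)$ from $\cN_n\otimes\mathrm{law}(y)$ with $q$ queries requires $\tau\le O_d\big((\log q)^{(d+3)/2}(m/n)^{d/4}\big)$.
\end{corollary}

\paragraph{Supervised Learning with Arbitrary Targets} For Gaussian inputs, $\beta_\eta\le2e^{-n\eta^2/2}$, so Theorem~\ref{thm:vstat} expresses the sample exponent of detection through the $\Lambda_k$ alone. This extends the generative exponent of single-index models \cite{DPLB24} to targets that are noiseless and depend on all $n$ coordinates. For non-adaptive algorithms, we can also compare two planted models.

\begin{corollary}\label{cor:two}
Fix $r\ge1$ and $\epsilon\in(0,1)$, and let $n$ be large. Suppose that $x\sim\sigma$ under both $D$ and $D'$, and that $\E_D[w(z)p(x)]=\E_{D'}[w(z)p(x)]$ for all bounded $w$ and all polynomials $p$ of degree less than $r$. Then $\exp(n^{1-\epsilon})$ non-adaptive queries of tolerance $n^{2-\epsilon r/4}$ cannot distinguish a random rotation of $D$ from a random rotation of $D'$.
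\end{corollary}

\subsection{Technical Overview}

Packing arguments are unavailable here. If $D$ is singular with respect to $D_0$, a single query separates any countable family of rotations of $D$ from $D_0$. Following \cite{DKRS23}, we fix a query $f$ and prove that $\E_{RD}f$ concentrates over $R$. To handle $q$ queries we need its moment of order $t\approx\log q$.

The harmonics of $f$ of degree below $r$ are controlled by hypercontractivity. The difficulty lies in the higher degrees. Hypercontractivity loses a factor $t^{k/2}$ in degree $k$. In NGCA, the Gaussian factor makes the degree-$k$ term decay fast enough to sum the series. A general $D$ provides no such decay: for generic atoms of mass $1/N$, the signal $\rho_k$ tends to $N^{-1/2}$ as $k\to\infty$.

We therefore treat all degrees $k\ge r$ together. The gradient of $R\mapsto f(Rx,z)$ lies in the space of infinitesimal rotations $v\wedge x$. We isolate a part $T_x$ of the $r$-th derivative that contains $r$ such factors of $x$. When we average it over $x\sim D$, two samples interact only through $\ip{x,x'}^r$, whatever the degree of $f$. Nothing is lost in passing to $T_x$, because $T_x^*T_x$ is a polynomial in the Laplacian that vanishes exactly on the degrees below $r$.

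We invert this polynomial with the heat semigroup. The result is a sum over infinitely many scales, which we realize as a conditional expectation of a martingale driven by Brownian motion on $O(n)$. Each increment is a Gaussian chaos of order $r$, regardless of the scale. The quadratic variation is controlled by the variance of $f$. The total loss is $t^{r/2}$ for the chaos and $t^{3/2}$ for the sum over scales. Using martingales to obtain dimension-free multiplier bounds is a classical method \cite{Stein70,Arcozzi98}. Our contribution is to apply it to $T_x$ under an arbitrary mixing measure $D$.

\section{Preliminaries}

We write $|\cdot|$ for the Euclidean norm of a vector or tensor, and $\|\cdot\|_t$ for the $L^t$ norm of a random variable. Functions on $\Sp$ and on $O(n)$ are viewed as random variables under the uniform measures.

\paragraph{Basics of Spherical Harmonics} Let $\cH_k$ be the space of traceless symmetric $k$-tensors on $\R^n$. Its dimension $n_k$ satisfies $n_k\le n^k$ and $k!\,n_k\le(n+k)^k$. Its complexification is spanned by the tensors $v^{\otimes k}$ with $v\in\mathbb C^n$ and $v^\top v=0$. The projection of $x^{\otimes k}$ onto $\cH_k$ has norm at least $2^{-k/2}$ for $x\in\Sp$. To see this, pair it with $v^{\otimes k}$ for $v=(x+ix')/\sqrt2$, where $x'\perp x$ is a unit vector.

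Let $H_k(x)$ be this projection, rescaled so that $\ip{H_k(x),H_k(x')}=n_kQ_k(\ip{x,x'})$. Then $H_k(Rx)=R^{\otimes k}H_k(x)$, and $a\mapsto\ip{a,H_k(\cdot)}$ is an isometry from $\cH_k$ onto the degree-$k$ spherical harmonics. With $\bar Q_k=\sqrt{n_k}\,Q_k$, the function $\bar Q_k(\ip{u,\cdot})$ has unit norm in $L^2(\sigma)$. For $k\ge1$ it follows that
\begin{align}
[w]_k&=n_k^{-1/2}\big|\E_D[w(z)H_k(x)]\big|=\Big(\E_{u\sim\sigma}\big(\E_D[w(z)\bar Q_k(\ip{u,x})]\big)^2\Big)^{1/2},\label{eq:proj}\\
[w]_k&\le2^{k/2}\,\big|(\E_D-\E_{D_0})[w(z)x^{\otimes k}]\big|.\label{eq:tensor}
\end{align}
In particular, $[\cdot]_k$ is a seminorm. For even $r$, the kernel $\ip{x,x'}^r$ is positive definite, so $s^r=\sum_{k\le r}c_kQ_k(s)$ with $c_k\ge0$. Here $\sum c_k=1$ and $c_0=\E_\sigma x_1^r\le(r/n)^{r/2}$. Hence
\begin{equation}\label{eq:pair}
\E_{D\otimes D}\ip{x,x'}^r\le(r/n)^{r/2}+\rho_{\le r}^2 .
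\end{equation}

\paragraph{Moment Inequalities} We use three known results. In each, $t\ge2$.

\begin{fact}[Hypercontractivity; see \cite{Beckner92} for the sphere]\label{fct:hyper}
Under $\sigma$ or a Gaussian measure, a polynomial $p$ of degree at most $k$ satisfies $\|p\|_t\le(t-1)^{k/2}\|p\|_2$. By Minkowski's inequality, the same holds for vector-valued polynomials.
\end{fact}

\begin{fact}[\cite{Hitczenko90}]\label{fct:ros}
If $\Delta_j$ is $\cF_{j+1}$-measurable and $\E[\Delta_j|\cF_j]=0$ for a filtration $(\cF_j)$, then
\[
\Big\|\sum\nolimits_j\Delta_j\Big\|_t\le Ct\Big(\Big\|\sum\nolimits_j\E[\Delta_j^2|\cF_j]\Big\|_{t/2}^{1/2}+\big\|\max\nolimits_j|\Delta_j|\big\|_t\Big).
\]
\end{fact}

\begin{fact}[\cite{Latala06}]\label{fct:latala}
Let $W$ be an $r$-tensor and let $\Gamma_1,\dots,\Gamma_r$ be independent standard Gaussian vectors. Then $\|\ip{W,\Gamma_1\otimes\cdots\otimes\Gamma_r}\|_t\le C_r\sum_\pi t^{|\pi|/2}\|W\|_\pi$. Here $\pi$ ranges over partitions of $[r]$, and $\|W\|_\pi$ is the maximum of $\ip{W,\bigotimes_{I\in\pi}B_I}$ over unit tensors $B_I$ on the factors indexed by $I$.
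\end{fact}

\section{SQ-Hardness: Proof of Theorems~\ref{thm:main}(a) and~\ref{thm:gap}}

Fix a query $f:\Sp\times Z\to[-1,1]$, an integer $1\le r\le n$, and $t\ge2$. Let $f_k(\cdot,z)$ be the degree-$k$ harmonic component of $f(\cdot,z)$. Put $F_k(R)=\E_Df_k(Rx,z)$, and define $F^{\ge r}$ by
\[
\E_{RD}f=F_0+\sum_{k=1}^{r-1}F_k(R)+F^{\ge r}(R).
\]
The term $F_0$ does not depend on $R$, and $|F_0-\E_{D_0}f|\le\rho_0$.

\begin{lemma}[Low Degrees]\label{lem:low}
Let $\alpha(z)=\|f(\cdot,z)\|_{L^2(\sigma)}$. For $1\le k\le n$, we have $\|F_k\|_t\le2(6t)^{k/2}\sup_{|w|\le\alpha}[w]_k$.
\end{lemma}

The bound for high degrees requires some notation. Let $\fg$ be the space of skew-symmetric $n\times n$ matrices, with inner product $\frac12\mathrm{tr}(A^\top B)$. Write $v\wedge x=vx^\top-xv^\top$. Then $\ip{A,v\wedge x}=\ip{Ax,v}$, and for $x\in\Sp$ the map $v\mapsto v\wedge x$ embeds $x^\perp$ isometrically in $\fg$. Let $E_x\subset\fg^{\otimes r}$ be the image, under this embedding, of the traceless symmetric $r$-tensors on $x^\perp$. Let $\Gamma=\Gamma_1\otimes\cdots\otimes\Gamma_r$, where the $\Gamma_i$ are independent standard Gaussians in $\fg$.

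\begin{definition}
A finite measure $\mu$ on $\Sp\times Z$ is \emph{dominating} if every bounded measurable field $U$ with $U(x,z)\in E_x$ satisfies $\|\ip{\E_DU,\Gamma}\|_t^2\le\int|U|^2d\mu$.
\end{definition}

The next proposition is our main technical result.

\begin{proposition}[High Degrees]\label{prp:high}
Let $\mu$ be dominating, and let $Y(R)=\int f(Rx,z)^2d\mu$. Then
\[
\|F^{\ge r}\|_t\le(Cr^2)^r\,t^{3/2}\,\|Y\|_{t/2}^{1/2}.
\]
\end{proposition}

\begin{lemma}\label{lem:dom}
The following measures are dominating.
\begin{enumerate}
\item[(i)] $d\mu(x,z)=(2t)^r\,\E_{x'\sim D}|\ip{x,x'}|^r\,dD(x,z)$.
\item[(ii)] $\mu=C_rK(t/n)^{r/2}D$, provided that $t\le n$ and that $\E_Dp(x)^2\le K\E_\sigma p^2$ for all polynomials $p$ of degree at most $r$.
\end{enumerate}
\end{lemma}

We first deduce the lower bounds from these statements.

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Let $t=\log(100q)$, and suppose that $\|\E_{RD}f-\E_{D_0}f\|_t\le\tau/e$ for every query $f$. Fix the randomness of the algorithm and answer each query by its mean under $D_0$. The resulting $q$ queries do not depend on $R$. By Markov's inequality, all the answers are also valid for $RD$, except with probability $qe^{-t}=1/100$. So the algorithm cannot solve the problem.

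It remains to bound this norm. Use Lemma~\ref{lem:low}, and Proposition~\ref{prp:high} with Lemma~\ref{lem:dom}(i). Since $Y$ is at most the total mass of $\mu$, inequality \eqref{eq:pair} gives
\[
\|\E_{RD}f-\E_{D_0}f\|_t\le\rho_0+\sum_{k=1}^{r-1}2(6t)^{k/2}\rho_k+(Cr^2)^rt^{3/2}(2t)^{r/2}\big((r/n)^{r/4}+\rho\big).
\]
This is at most $(Cr)^{3r}t^{(r+3)/2}(\rho+n^{-r/4})$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gap}]
Suppose $\rho_{\le2r}<n^{-r}$. If $\deg p\le r$, then $\|p^2\|_2\le3^r\E_\sigma p^2$ by Fact~\ref{fct:hyper}. Expanding $p^2$ in harmonics and using \eqref{eq:proj},
\[
\E_Dp^2\le\Big(1+3^r\sum_{k=1}^{2r}\sqrt{n_k}\,\rho_k\Big)\E_\sigma p^2\le(1+2r3^r)\,\E_\sigma p^2 .
\]
So Lemma~\ref{lem:dom}(ii) applies with $K=O_r(1)$ and $t=\log(100q)\le2n^{1-\epsilon}$. Every query therefore satisfies
\[
\|\E_{RD}f-\E_{D_0}f\|_t\le O_r\big(n^{r/2}n^{-r}+n^{3/2-\epsilon r/4}\big)=O_r(n^{-a-1/2}).
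\]
By the preceding proof, no algorithm with the stated resources succeeds. The last assertion follows from Theorem~\ref{thm:main}(b).
\end{proof}

\subsection{Low Degrees: Proof of Lemma~\ref{lem:low}}

Write $f_k(x,z)=\ip{a(z),H_k(x)}$, where $|a(z)|\le\alpha(z)$. Then $F_k(R)=\ip{M,R^{\otimes k}}$ with $M=\E_D[a(z)H_k(x)^\top]$.

We first bound $|M|$ by the Gaussian rounding used in the little Grothendieck inequality. Let $\xi$ be a standard Gaussian in $\cH_k$, and let $w_\xi(z)=|a(z)|\,\mathrm{sign}\ip{\xi,a(z)}$. Then $a(z)=\sqrt{\pi/2}\;\E_\xi[\xi\,w_\xi(z)]$. The coordinates of $\xi$ are orthonormal in $L^2$, so Bessel's inequality gives
\[
|M|^2\le\tfrac\pi2\,\E_\xi\big|\E_D[w_\xi H_k]\big|^2\le\tfrac\pi2\,n_k\sup_{|w|\le\alpha}[w]_k^2 .
\]

Next we couple $R$ with a Gaussian matrix, in the spirit of \cite{EKLM24}. Let $G=RS$ be the polar decomposition of a standard Gaussian $n\times n$ matrix, so that $R$ is Haar and independent of $S=(G^\top G)^{1/2}$. The operator $\E S^{\otimes k}$ commutes with $O(n)$ and preserves symmetric tensors, among which $\cH_k$ occurs once. It therefore acts on $\cH_k$ as a scalar $\theta$. Testing on $((e_1+ie_2)/\sqrt2)^{\otimes k}$ gives
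\[
\theta=\E\big((S_{11}+S_{22})/2\big)^k\ge(\E S_{11})^k\ge(n/3)^{k/2}.
\]
For the last step, a uniformly chosen singular value $s$ of $G$ has $\E s^2=n$ and $\E s^4\le3n^2$, so $\E S_{11}=\E s\ge\sqrt{n/3}$ by H\"older's inequality.

Thus $\E[\ip{M,G^{\otimes k}}\mid R]=\theta F_k(R)$. Since $M$ is traceless and symmetric on each side, Wick's formula gives $\E\ip{M,G^{\otimes k}}^2=k!\,|M|^2$. By Jensen's inequality and Fact~\ref{fct:hyper}, $\|F_k\|_t\le(3t/n)^{k/2}\sqrt{k!}\,|M|$. The bound $k!\,n_k\le(2n)^k$ finishes the proof. \qed

\subsection{Heat Flow on the Orthogonal Group}

For $A\in\fg$, let $X_A\varphi(R)=\frac{d}{d\varepsilon}\varphi(Re^{\varepsilon A})|_{\varepsilon=0}$. Write $X_a$ for the fields given by an orthonormal basis of $\fg$. The Laplacian $L=-\sum_aX_a^2$ commutes with each $X_A$, and so does the self-adjoint Markov semigroup $P_s=e^{-sL}$. Put $\nabla^r\varphi=(X_{a_1}\cdots X_{a_r}\varphi)_{a_1,\dots,a_r}\in\fg^{\otimes r}$. Adjoints are taken in $L^2(O(n))$.

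For $h:\Sp\to\R$, write $h^x(R)=h(Rx)$. On such functions $L$ acts as the spherical Laplacian, whose eigenvalue in degree $k$ is $\lambda_k=k(k+n-2)$.

\begin{lemma}\label{lem:step}
For each $s>0$ there is a random $g\in O(n)$, coupled with $\Gamma$, such that for all bounded measurable $\varphi$ and all $R$,
\[
\E\,\varphi(Rg)=P_s\varphi(R),\qquad\E[\varphi(Rg)\,\Gamma]=(2s/r)^{r/2}\,\nabla^rP_s\varphi(R).
\]
\end{lemma}

\begin{proof}
The heat kernel is smooth, so by approximation we may assume $\varphi$ is smooth. Consider $r=1$ first. Let $B$ be a standard Brownian motion in $\fg$, and solve $dg_u=\sqrt2\,g_u\circ dB_u$ with $g_0=I$. This diffusion has generator $-L$, and It\^o's formula gives
\[
\varphi(Rg_s)=P_s\varphi(R)+\sqrt2\int_0^s\sum_aX_aP_{s-u}\varphi(Rg_u)\,dB^a_u .
\]
Hence $\E[\varphi(Rg_s)B_s^a]=\sqrt2\int_0^sP_uX_aP_{s-u}\varphi(R)\,du=\sqrt2\,s\,X_aP_s\varphi(R)$. Take $g=g_s$ and $\Gamma=B_s/\sqrt s$.

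For general $r$, take $r$ independent such pairs $(g_i,\Gamma_i)$ with time $s/r$, and set $g=g_1\cdots g_r$. Integrating out the pairs from last to first gives the claim.
\end{proof}

We call $(g,\Gamma)$ a \emph{step of time $s$}. The lemma has two consequences. First, the coordinates of $\Gamma$ are centered and orthonormal, so Bessel's inequality gives
\begin{equation}\label{eq:bessel}
(2s/r)^r\,|\nabla^rP_s\varphi|^2\le P_s(\varphi^2)-(P_s\varphi)^2 .
\end{equation}
Second, let $R_0$ be Haar and independent of the step, and let $V:O(n)\to\fg^{\otimes r}$ be smooth. Multiplying by a test function of $R_0g$ and applying the lemma shows that
\begin{equation}\label{eq:dual}
\E\big[\ip{V(R_0),\Gamma}\,\big|\,R_0g=R\big]=(2s/r)^{r/2}\,P_s(\nabla^r)^*V(R).
\end{equation}

Let $\Pi_x$ be the orthogonal projection onto $E_x$, and define $T_x=\Pi_x\nabla^r$. Since $\Pi_x$ does not depend on $R$, the operator $T_x$ commutes with $P_s$.

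\begin{lemma}\label{lem:alg}
Let $\gamma=r(r+n-3)$. There is a constant $c\in[2^{-r},1]$ such that, for all $x\in\Sp$ and all smooth $h$:
\begin{enumerate}
\item[(i)] $T_x^*T_xh^x=c\prod_{j=0}^{r-1}(L-\lambda_j)h^x$;
\item[(ii)] $|T_xP_sh^x|^2\le e^{-2\gamma s}P_s(|T_xh^x|^2)$ for all $s\geq0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $K_x\cong O(n-1)$ be the stabilizer of $x$. For $k\in K_x$ we have $k(v\wedge x)k^{-1}=kv\wedge x$. Thus conjugation by $K_x$ commutes with $\Pi_x$, and acts on $E_x$ as the degree-$r$ harmonic representation of $O(n-1)$.

(i) Right translation by $k$ transforms $\nabla^r$ by this conjugation, which is an orthogonal map. So $T_x^*T_x$ commutes with right translations by $K_x$. It also commutes with all left translations. It therefore descends to a rotation-invariant differential operator on $\Sp=O(n)/K_x$ of order at most $2r$. Every such operator is a polynomial in the Laplacian of degree at most $r$ \cite[Ch.~II, \S4]{Helgason84}. Comparing principal symbols, the coefficient of $L^r$ is $c=|\Pi_x(\xi\wedge x)^{\otimes r}|^2$, for any unit $\xi\perp x$. This lies in $[2^{-r},1]$ by Section~2, applied in $x^\perp$.

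It remains to find the roots. Let $v$ be in the complexification of $x^\perp$ with $v^\top v=0$, and let $A=v\wedge x$. Then $Ax=v$ and $Av=0$, so $e^{\varepsilon A}x=x+\varepsilon v$. If $h$ is a polynomial of degree less than $r$, then
\[
X_A^rh^x(R)=\frac{d^r}{d\varepsilon^r}h(Rx+\varepsilon Rv)\Big|_{\varepsilon=0}=0 .
\]
The tensors $A^{\otimes r}$ span the complexification of $E_x$, so $T_xh^x=0$. Hence the $r$ distinct numbers $\lambda_0,\dots,\lambda_{r-1}$ are roots.

(ii) Let $V_s=T_xP_sh^x$, so that $(\partial_s+L)V_s=0$. The function $P_sh^x$ is invariant under right translation by $K_x$. Therefore $V_s(Rk)$ is obtained from $V_s(R)\in E_x$ by the action of $k^{-1}$. The Casimir operator of $O(n-1)$ acts on degree-$r$ harmonics as the scalar $r(r+n-3)=\gamma$. So $\sum_A|X_AV_s|^2=\gamma|V_s|^2$, where $A$ runs over an orthonormal basis of the Lie algebra of $K_x$. Completing this to a basis of $\fg$, we get
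\[
(\partial_s+L)|V_s|^2=-2\sum_a|X_aV_s|^2\le-2\gamma|V_s|^2 .
\]
Thus $u\mapsto e^{2\gamma u}P_{s-u}(|V_u|^2)$ is non-increasing on $[0,s]$, which proves (ii).
\end{proof}

\subsection{High Degrees: Proof of Proposition~\ref{prp:high}}

For $\omega=(x,z)$, put $\varphi_\omega(R)=f(Rx,z)$. For $s>0$, define a function on $O(n)$ by
\[
\Phi_s=\E_{\omega\sim D}\big[T_x^*T_xP_s\varphi_\omega\big].
\]
Let $\kappa$ be the convolution on $[0,\infty)$ of the functions $e^{\lambda_0s},\dots,e^{\lambda_{r-1}s}$. Then
\[
0\le\kappa(s)\le\frac{s^{r-1}e^{\lambda_{r-1}s}}{(r-1)!},\qquad\int_0^\infty\kappa(s)e^{-\lambda s}ds=\prod_{j<r}\frac1{\lambda-\lambda_j}\quad(\lambda>\lambda_{r-1}).
\]
Consider the operator $c^{-1}\int_\delta^\infty\kappa(s)T_x^*T_xP_s\,ds$ on functions of $Rx$. By Lemma~\ref{lem:alg}(i), it annihilates the degrees below $r$. It multiplies each other degree by a number in $[0,1]$ that tends to $1$ as $\delta\to0$. By Minkowski's inequality and dominated convergence in $\omega$,
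\[
F^{\ge r}=\lim_{\delta\to0}\ c^{-1}\int_\delta^\infty\kappa(s)\Phi_s\,ds\qquad\text{in }L^2(O(n)).
\]
This step needs no regularity of $D$, since $Rx$ is uniform for each fixed $x$.

Put $s_*=1/(rn)$ and $\delta=2^{1-J}s_*$. By Fatou's lemma, it suffices to bound the $L^t$ norm of the integral uniformly in $J$. We will use that $\gamma-\lambda_{r-1}=n+r-3\ge n/2$ and $2\gamma s_*\le4$.

\paragraph{Times above $2s_*$:} Fix $s\ge2s_*$, and let $U(\omega)=T_xP_{s-s_*}\varphi_\omega(R_0)$ with $R_0$ Haar. Apply Lemma~\ref{lem:alg}(ii) for time $s-2s_*$, and then \eqref{eq:bessel} for time $s_*$. This gives
\[
\int|U|^2d\mu\le e^{-2\gamma(s-2s_*)}\Big(\frac r{2s_*}\Big)^rP_{s-s_*}Y(R_0).
\]
By \eqref{eq:dual} with a step of time $s_*$, we have $\Phi_s(R)=(\frac r{2s_*})^{r/2}\,\E[\ip{\E_DU,\Gamma}\mid R_0g=R]$. Conditional expectation and $P_s$ are contractions in every $L^p$ with $p\geq1$. Applying domination conditionally on $R_0$, we obtain
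\[
\|\Phi_s\|_t\le e^{4-\gamma s}\,(r^2n/2)^r\,\|Y\|_{t/2}^{1/2}.
\]
Since $\int_0^\infty\kappa(s)e^{-\gamma s}ds\le(2/n)^r$, these times contribute at most $e^4(2r^2)^r\|Y\|_{t/2}^{1/2}$.

\paragraph{Times below $2s_*$:} We rewrite this part of the integral as
\begin{equation}\label{eq:fine}
\int_{s_*/2}^{s_*}\ \sum_{j=0}^{J-1}b(s_j)\,(s_j/r)^r\,\Phi_{2s_j}\ \frac{ds_0}{s_0},\qquad s_j=2^{-j}s_0,
\end{equation}
where $b(s)=2c^{-1}s\,\kappa(2s)(r/s)^r$. For $s\le s_*$ we have $0\le b(s)\le e^44^rr^r/(r-1)!\le C^r$. It suffices to bound the sum for each fixed $s_0$.

Let $R_0$ be Haar. For $j<J$, let $R_{j+1}=R_jg_j$, where $(g_j,\Gamma^{(j)})$ is an independent step of time $s_j/2$. Obtain $R$ from $R_J$ by one more independent step, of time $s_J$. The total time from $R_j$ to $R$ is then $s_j$. Let $\cF_j$ be generated by $R_0$ and the steps with index less than $j$. For each $\omega$,
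\[
M_j^\omega=P_{s_j}\varphi_\omega(R_j)=\E[\varphi_\omega(R)\mid\cF_j]
\]
is a martingale. Define
\[
U_j(\omega)=(s_j/r)^{r/2}\,T_xP_{s_j}\varphi_\omega(R_j),\qquad\Delta_j=\ip{\E_DU_j,\Gamma^{(j)}},\qquad v_j=\int|U_j|^2d\mu .
\]
Both $U_j$ and $v_j$ are $\cF_j$-measurable. The $\Delta_j$ are martingale differences, and domination gives $\E[|\Delta_j|^t\mid\cF_j]\le v_j^{t/2}$.

Apply \eqref{eq:dual} to the step from $R_j$ to $R_{j+1}$. Passing from $R_{j+1}$ to $R$ applies a further $P_{s_j/2}$, so
\[
\E[\Delta_j\mid R]=(s_j/r)^r\,\Phi_{2s_j}(R).
\]
The sum in \eqref{eq:fine} is therefore $\E[\sum_jb(s_j)\Delta_j\mid R]$.

Let $V=\sum_jv_j$. Then $\sum_j\E[\Delta_j^2|\cF_j]\le V$, and $\E\max_j|\Delta_j|^t\le\E\sum_jv_j^{t/2}\le\E V^{t/2}$. Fact~\ref{fct:ros} gives
\begin{equation}\label{eq:mart}
\Big\|\sum\nolimits_jb(s_j)\Delta_j\Big\|_t\le C^r\,t\,\|V\|_{t/2}^{1/2}.
\end{equation}

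It remains to bound $V$ independently of $J$. Apply \eqref{eq:bessel} with time $s_j/2$ to the function $P_{s_j/2}\varphi_\omega$. This gives $|U_j(\omega)|^2\le\mathrm{Var}(M^\omega_{j+1}\mid\cF_j)$. Martingale increments are orthogonal, so summing and integrating against $\mu$ yields
\[
\E\Big[\sum\nolimits_{i\ge j}v_i\ \Big|\ \cF_j\Big]\le\E[Y(R)\mid\cF_j].
\]
We finish with Garsia's argument \cite{Garsia73}. Let $p=t/2$, $B_j=(v_0+\dots+v_j)^{p-1}$ and $B_{-1}=0$. The sequence $B_j$ is adapted and non-decreasing, so
\[
\E V^p\le p\,\E\sum_jv_jB_j=p\,\E\sum_j(B_j-B_{j-1})\sum_{i\ge j}v_i\le p\,\E[V^{p-1}Y(R)].
\]
H\"older's inequality gives $\|V\|_p\le p\|Y\|_p$. By \eqref{eq:mart}, the $L^t$ norm of \eqref{eq:fine} is at most $C^rt^{3/2}\|Y\|_{t/2}^{1/2}$. Adding the two ranges of times proves the proposition. \qed

\subsection{Dominating Measures: Proof of Lemma~\ref{lem:dom}}

Let $\tilde U(x,z)\in(x^\perp)^{\otimes r}$ be the tensor whose image is $U(x,z)$, so that $|\tilde U|=|U|$. Put $W=\E_DU$.

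(i) The linear map $v\otimes x\mapsto v\wedge x$ from $\R^n\otimes\R^n$ to $\fg$ has norm $\sqrt2$. With primes denoting an independent sample,
\[
|W|^2\le2^r\big|\E_D[\tilde U\otimes x^{\otimes r}]\big|^2=2^r\,\E\big[\ip{\tilde U,\tilde U'}\ip{x,x'}^r\big]\le2^r\,\E\big[|U|^2\,|\ip{x,x'}|^r\big].
\]
The last step uses $2|U||U'|\le|U|^2+|U'|^2$. Finally, $\|\ip{W,\Gamma}\|_t^2\le t^r|W|^2$ by Fact~\ref{fct:hyper}.

(ii) Fix a partition $\pi$ and unit tensors $B_I\in\fg^{\otimes I}$. Let $B_I[x]\in(\R^n)^{\otimes I}$ be the result of applying $A\mapsto Ax$ in each factor. Then
\[
\Big\langle W,\bigotimes_IB_I\Big\rangle^2=\Big(\E_D\Big\langle\tilde U,\bigotimes_IB_I[x]\Big\rangle\Big)^2\le\E_D|U|^2\cdot\E_D\prod_I|B_I[x]|^2 .
\]
The product is a sum of squares of polynomials of degree $r$. The hypothesis on $D$, H\"older's inequality and Fact~\ref{fct:hyper} bound its expectation by $C_rK\prod_I\E_\sigma|B_I[x]|^2$.

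Let $j=|I|$. The matrix $\E_\sigma[x^{\otimes j}(x^{\otimes j})^\top]$ is a sum over pairings of its $2j$ indices, divided by $n(n+2)\cdots(n+2j-2)$. A pairing with $i$ pairs among the row indices has operator norm $n^i$, and $i\le\lfloor j/2\rfloor$. Hence $\E_\sigma|B_I[x]|^2\le C_jn^{-\lceil j/2\rceil}$.

Let $e(\pi)=\sum_I\lceil|I|/2\rceil$, which is at least both $|\pi|$ and $r/2$. Since $t\le n$,
\[
t^{|\pi|}\|W\|_\pi^2\le C_rK(t/n)^{e(\pi)}\,\E_D|U|^2\le C_rK(t/n)^{r/2}\,\E_D|U|^2 .
\]
Fact~\ref{fct:latala} completes the proof. \qed

\section{Projection Queries: Proof of Theorem~\ref{thm:main}(b)}

\begin{lemma}\label{lem:clip}
Let $k\ge1$, $\rho\in(0,2]$, $p=1+\log(100\cdot9^k/\rho)$ and $B=ep^k$. Let $\psi$ be $\bar Q_k/B$ clipped to $[-1,1]$. Then $|\E_\sigma\psi(x_1)|\le\rho/(100B)$. If $|w|\le1$ and $[w]_k\ge\rho/2$, then with probability at least $9^{-k}/3$ over $u\sim\sigma$,
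\[
|\E_D[w(z)\psi(\ip{u,x})]|\ge3\rho/(16B).
\]
\end{lemma}

\begin{proof}
By Fact~\ref{fct:hyper}, the clipping error satisfies
\[
\E_\sigma|\bar Q_k(x_1)-B\psi(x_1)|\le p^{kp/2}/B^{p-1}\le e^{1-p}=9^{-k}\rho/100 .
\]
This proves the first claim. Next, $b(u)=\E_D[w(z)\bar Q_k(\ip{u,x})]$ is a polynomial of degree at most $k$, and $\|b\|_2\ge\rho/2$ by \eqref{eq:proj}. By Fact~\ref{fct:hyper} and the Paley--Zygmund inequality, $|b(u)|\ge\rho/4$ with probability at least $9^{-k}/2$.

For each fixed $x$, the variable $\ip{u,x}$ has the law of $x_1$ under $\sigma$. So clipping changes $b(u)$ by at most $9^{-k}\rho/100$ in expectation, whatever $D$ is. By Markov's inequality, the change exceeds $\rho/16$ with probability at most $0.16\cdot9^{-k}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Choose $k\le r$ with $\rho_k=\rho$, and choose $w$ attaining at least half of the supremum that defines $\rho_k$. If $k=0$, query $w$. Otherwise, query $w(z)\psi(\ip{u,x})$ for $9^{r+1}$ independent directions $u$, with tolerance $\rho/(12B)$. Output $H_1$ if some answer differs from its null mean by more than the tolerance.

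This never happens under $H_0$. Under $H_1$, the vector $R^\top u$ is uniform for every $R$. By Lemma~\ref{lem:clip}, with probability at least $1-e^{-3}$, some query has a mean more than $\rho/(6B)$ away from its null mean.
\end{proof}

\appendix
\section*{Appendix}

\section{Sample Complexity: Proof of Theorem~\ref{thm:vstat}}

As in \cite{Feldman17}, we compare square roots of means. Two elementary observations suffice. First, a valid $\VSTAT(N)$ answer determines $\sqrt p$ to within $N^{-1/2}$. Second, a value $p_0\in[0,1]$ is a valid answer whenever $|\sqrt p-\sqrt{p_0}|$ and $|\sqrt{1-p}-\sqrt{1-p_0}|$ are both at most $1/(4\sqrt N)$.

\begin{proof}[Proof of (a)]
Let $f$ take values in $[0,1]$, and set $p=F_0$, $W=\E_{RD}f-p$ and $t=\log(100q)$. In Lemma~\ref{lem:low} we have $\alpha\le1$ and $\E_D\alpha^2\le p$. Let $|w|\le\alpha$ and $1\le k<r$. Decomposing $w$ into level sets and using Chebyshev's inequality,
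\[
[w]_k\le\int_0^1\big([1_{w>s}]_k+[1_{w<-s}]_k\big)ds\le2\sqrt{\Lambda'}\int_0^1\min\{1,\sqrt p/s\}\,ds\le2\Lambda'+\sqrt{\Lambda'p}\,\log(1/\Lambda').
\]
The last step splits the integral at $s=\sqrt{\Lambda'}$.

For every $x$, we have $\E_{x'}|\ip{x,x'}|^r\le\beta_\eta+\eta^r\le2\Lambda'$. Since $f^2\le f$, the measure in Lemma~\ref{lem:dom}(i) has $Y\le2(2t)^r\Lambda'(p+W)$. Put $\theta=(Cr^2)^rt^{(r+3)/2}\sqrt{\Lambda'}\log(e/\Lambda')$. Lemma~\ref{lem:low} and Proposition~\ref{prp:high} give
\[
\|W\|_t\le\theta^2+\theta\sqrt p+\theta\|W\|_t^{1/2},\qquad\text{so}\qquad\|W\|_t\le3\theta^2+2\theta\sqrt p .
\]
With probability at least $1-e^{-t}$, therefore, $|W|\le(6\theta)^2+6\theta\sqrt p$. On that event,
\[
|\sqrt{p+W}-\sqrt p|\le\min\{|W|/\sqrt p,\sqrt{|W|}\}\le12\theta .
\]
Also $|\sqrt p-\sqrt{\E_{D_0}f}|\le\sqrt{\Lambda_0}\le\theta$. Apply these bounds to both $f$ and $1-f$. If $13\theta\le1/(4\sqrt N)$, the null answers to all $q$ queries are valid with probability at least $0.98$, and the algorithm fails. Hence $1/N\le(52\theta)^2$.
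\end{proof}

\begin{proof}[Proof of (b)]
It suffices to produce, with probability at least $2/3$, a query whose means under the two hypotheses have square roots at least $\sqrt\Lambda/(C(r+\ell))^r$ apart. By symmetry we may take $R=I$. If $\Lambda=\Lambda_0$, the definition of $\Lambda_0$ supplies such a query.

Suppose $\Lambda=\Lambda_k$ with $k\ge1$. Choose $E$ with $[1_E]_k^2\ge\Lambda p_E/2$, where $p_E=D(z\in E)$. Apply Lemma~\ref{lem:clip} to $D$ conditioned on $z\in E$, with $w=1$ and $\rho=2[1_E]_k/p_E\ge\sqrt{2\Lambda/p_E}$. With probability at least $9^{-k}/3$, the conditional mean $b$ of $\psi(\ip{u,x})$ and its null mean $b_0$ satisfy $|b-b_0|\ge\rho/(6B)$.

Ask the two queries $1_E(z)(1\pm\psi(\ip{u,x}))/2$. Under $D$, the square roots of their means form a planar vector of length $\sqrt{p_E}$ and argument $\frac12\arccos b$. Under $D_0$, they form a vector on the ray of argument $\frac12\arccos b_0$. These vectors are at distance at least $\sqrt{p_E}\,|b-b_0|/\pi\ge\sqrt\Lambda/(CB)$, so one of the two queries works. Repeat with $9^{r+1}$ directions.

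Finally, suppose $\Lambda=\beta_\eta$. Choose $v$ such that the set $\{|\ip{v,x}|\ge\eta\}$ has $D$-mass at least $\Lambda/2$. Let $s=\sqrt{2\log(200/\Lambda)/n}$, so that $s/\eta\le1/2$, and query the indicator of $|\ip{u,x}|\ge s$. Its null mean is at most $2e^{-ns^2/2}=\Lambda/100$.

The event $\ip{u,v}\ge s/\eta$ has probability at least $\exp(-C\ell/\eta^2)$. Given $\ip{u,v}$, the variable $\ip{u,x}$ is symmetric about $\ip{u,v}\ip{v,x}$. So, on this event, each $x$ in the chosen set is accepted with probability at least $1/2$. With conditional probability at least $1/3$, at least a quarter of the set's mass is accepted, and the query then has mean at least $\Lambda/8$. Repeating with $\exp(C\ell/\eta^2)$ directions, for a larger $C$, finishes the proof.
\end{proof}

\section{Omitted Details on Applications}\label{app:apps}

\subsection{Proof of Corollary~\ref{cor:design}}

A spherical $d$-design has $\rho_{\le d}=0$, so (a) is Theorem~\ref{thm:main}(a) with $r=d$.

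For (b), let $\zeta=|X|^2/n-1$. The exponent $d/2$ is even, and moment matching gives $\E\zeta^{d/2}=O_d(n^{-d/4})$. Fix $1\le k\le d/2$, and let $T$ be the Taylor polynomial of $(1+\zeta)^{-k/2}$ of degree $d/4-1$. Then
\[
\big|x^{\otimes k}-(X/\sqrt n)^{\otimes k}\,T(\zeta)\big|=\big|1-(1+\zeta)^{k/2}T(\zeta)\big|\le O_d\big(|\zeta|^{d/4}+|\zeta|^{d/2}\big).
\]
The approximant is a polynomial in $X$ of degree at most $d$, so it has the same mean as under $\cN_n$. The error has mean $O_d(n^{-d/8})$ under both laws. By \eqref{eq:tensor}, $\rho_{\le d/2}=O_d(n^{-d/8})$. Now apply Theorem~\ref{thm:main}(a) with $r=d/2$. \qed

\subsection{Proof of Corollary~\ref{cor:ngca}}

We show that $\rho_{\le d}=O_d((m/n)^{d/4})$, and then apply Theorem~\ref{thm:main}(a) with $r=d$. Fix $0\le k\le d$ and $|w|\le1$, and condition on $y$. By \eqref{eq:tensor} and the definition of $\rho_0$, it suffices to compare the means of
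\[
\Psi(a)=\E_g\big[w(|X|,y)\,X^{\otimes k}/|X|^k\big]
\]
under the conditional law of $a$ and under $\cN_m$.

Let $\zeta=(|a|^2-m)/\sqrt n$. Expand $X^{\otimes k}$ in $a$ and $g$, and average over the direction of $g$. This writes $\Psi$ as a sum of $2^k$ terms. Up to the order of the factors, each has the form
\[
\phi_i(\zeta)\,(a/\sqrt n)^{\otimes i}\otimes\E(g/|g|)^{\otimes(k-i)},\qquad\phi_i(\zeta)=n^{i/2}\,\E_g\big[w(|X|,y)\,|g|^{k-i}/|X|^k\big].
\]

We claim that $\phi_i$ has derivatives of size $O_d(1)$ up to order $d$. Let $p$ be the chi-squared density with $n-m+k-i$ degrees of freedom. Then $\phi_i$ is a constant of size $O_d(1)$ times $\int\chi(m+\sqrt n\zeta+s)\,p(s)\,ds$, for a function $\chi$ with $|\chi(s)|\le(n/s)^{k/2}$. Moving $l$ derivatives onto $p$, and using $m+\sqrt n\zeta\ge0$, gives
\[
|\phi_i^{(l)}|\le O_d(n^{l/2})\int(n/s)^{k/2}\,|p^{(l)}(s)|\,ds .
\]
Under $p$, each $(\log p)^{(j)}$ is $O(n^{-j/2})$ in every fixed $L^t$ norm, and $n/s$ is $O(1)$. The ratio $p^{(l)}/p$ is a sum of products of these derivatives, with orders adding up to $l$. H\"older's inequality proves the claim.

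Replace $\phi_i$ by its Taylor polynomial at $0$ of degree $l=\lfloor(d-i)/2\rfloor$. The resulting term is a polynomial in $a$ of degree at most $d$, so its two means agree. The Taylor remainder is $O_d(\min\{|\zeta|^l,|\zeta|^{l+1}\})=O_d(|\zeta|^{(d-i)/2})$. Under either law, H\"older's inequality and moment matching give
\[
\E\big[(|a|/\sqrt n)^i|\zeta|^{(d-i)/2}\big]\le\big(\E(|a|/\sqrt n)^d\big)^{i/d}\big(\E\zeta^{d/2}\big)^{(d-i)/d}=O_d\big((m/n)^{i/2+(d-i)/4}\big).
\]
This is $O_d((m/n)^{d/4})$, as required. \qed

\subsection{Proof of Corollary~\ref{cor:two}}

For every query and every $R$, the sum $\sum_{k<r}F_k(R)$ is the same for $D$ and $D'$. Let the oracle return this value whenever it is valid. Lemma~\ref{lem:dom}(ii) applies to both distributions with $K=1$ and $t=\log(100q)\le2n^{1-\epsilon}$. Hence $\|F^{\ge r}\|_t=O_r(n^{3/2-\epsilon r/4})$ for both. The queries are non-adaptive, so they do not depend on $R$. With probability at least $0.98$, all the common answers are valid for both $RD$ and $RD'$. \qed

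\section{Optimality of the Parameters in Theorem~\ref{thm:gap}}\label{app:opt}

Fix $k\ge1$. By Fact~\ref{fct:hyper} and H\"older's inequality, polynomials of degree at most $k$ on $\Sp$ satisfy $\|p\|_1\ge3^{-k}\|p\|_2$. So $\bar Q_k(x_1)$ is at $L^1$ distance at least $3^{-k}$ from the polynomials in $x_1$ of lower degree. By duality, there is a function $h$ with $|h|\le1$ that is orthogonal to those polynomials and has $b:=\E_\sigma[h(x_1)\bar Q_k(x_1)]\ge3^{-k}$.

Let $D$ have density $1+h(x_1)$ with respect to $\sigma$. Then $\rho_j=0$ for $j<k$, and $\rho_j\le n_j^{-1/2}$ for $j\ge k$. By Theorem~\ref{thm:main}(a) with $r=2k$, polynomially many queries require tolerance at most $n^{-k/2+o(1)}$.

On the other hand, $\E_D\bar Q_k(\ip{u,x})=b\,Q_k(u_1)$, and $Q_k(s)=(1+o(1))s^k$ when $s\sqrt n\to\infty$. Among $\exp(n^{1-\epsilon})$ random directions, with high probability one has $u_1\ge n^{-\epsilon/2}/C$. The density of $D$ is at most $2$, so clipping $\bar Q_k$ at a polylogarithmic level changes the mean negligibly. These queries therefore solve the problem at tolerance $n^{-\epsilon k/2-o(1)}$. Thus the exponent in Theorem~\ref{thm:gap} must be of order $a/\epsilon$.

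With $\exp(O(n))$ directions, one has $u_1\ge1/2$. Clipping at a level $O_k(1)$ then solves the problem at tolerance $\Omega_k(1)$. Since $k$ is arbitrary, the theorem fails for $\exp(O(n))$ queries.

\end{document}
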